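# Learning Mixtures of Log-Concave Distributions Using 2-Means: The Separation Threshold Is $d^{-1/4}$

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-means algorithm is routinely run on clusters that are not Gaussian, yet its guarantees for overlapping clusters rest on rotational symmetry. Chaudhuri, Dasgupta and Vattani showed that on two spherical Gaussians in $\mathbb R^d$, a symmetrized form of 2-means finds the direction between the means, however small their separation $\mu$ is. We determine how far this extends to arbitrary isotropic log-concave clusters whose means differ in a typical direction.

First, we show that with unlimited data, 2-means still succeeds in $O(\mu^{-2}\ln d)$ rounds once $\mu\gtrsim\sqrt K\,d^{-1/4}$, where $K=O(\ln d)$ is the Poincaré constant of a cluster. Second, for $\mu\ge d^{-1/4}\ln^2d$, we show that $\tilde O(d/\mu^4)$ samples per round suffice, as they do for Gaussians.

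Finally, we construct a cluster with $K=O(1)$, a Gaussian truncated to an ellipsoid, on which 2-means fails whenever $\mu\le c\,d^{-1/4}$. Even with unlimited data, its iterates stay almost orthogonal to the true direction forever.

## 1 Introduction

The $k$-means algorithm makes no reference to a distribution, and it is commonly expected to work whenever the clusters are round. For well-separated clusters, tail bounds justify this expectation. For clusters that overlap heavily, much less is known.

Chaudhuri, Dasgupta and Vattani [CDV09] studied the overlapping case for two spherical Gaussians with means $\pm\mu b$, where $b$ is a unit vector. Their variant of 2-means approaches $\pm b$ from a random start for every $\mu>0$. For small $\mu$ it uses $O(\mu^{-2}\ln d)$ rounds and $\tilde O(d/\mu^4)$ samples per round. Their analysis relies on the fact that, with exact averages, the iterates never leave the plane spanned by $b$ and the starting vector.

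We ask how much of this survives if the clusters are only log-concave with identity covariance, like a cube or a simplex. The mixture still has covariance $I+\mu^2bb^\top$, so its top principal component is $b$ for every $\mu>0$. Any need for separation is therefore a limitation of 2-means itself.

We find that separation of order $d^{-1/4}$ is necessary, and that it is essentially sufficient. The exponent has a simple explanation. When the separating hyperplane turns slightly, only points near it change sides, so 2-means responds to the covariance of those points. In a log-concave cluster, a typical hyperplane section can have excess variance of order $d^{-1/2}$ along a fixed axis. This false signal competes with the true one, which has size $\mu^2$. Most of our work goes into showing that no log-concave cluster does substantially worse.

**Our Results.** In Section 3 we consider exact averages and a uniformly random $b$. We show that 2-means comes within angle about $d^{-1/2}$ of $\pm b$, and stays there, when $\mu\gtrsim\sqrt K\,d^{-1/4}$. The cluster need not have any symmetry. In Section 4 we recover the sample bound of [CDV09] up to logarithmic factors.

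In Section 5 we give the counterexample. For clusters whose Poincaré constant is below a large fixed bound, the threshold is thus $\Theta(d^{-1/4})$. For all isotropic log-concave clusters, it is determined up to a factor $\sqrt{\ln d}$. A dimension-free bound on $K$, as conjectured in [KLS95], removes that factor. In Section 6 we show that the restriction to typical $b$ cannot be dropped.

**Related Work.** For two Gaussians, global convergence of EM was proved in [XHM16, DTZ17], and near-optimal sample bounds from a random start in [WZ19]. The closest result beyond Gaussians is due to Qian, Zhang and Chen [QZC19]. They prove global convergence of a least-squares EM for two log-concave components, which must be rotation invariant. Lu and Zhou [LZ16] analyze Lloyd's algorithm on sub-Gaussian clusters, and [KSV05, AM05] give spectral algorithms for log-concave mixtures. These three works need separation at least a large constant. The failures of $k$-means found in [L+26] come from having few samples in high dimension, whereas ours persists with unlimited data.

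Our main lemma is related to the theorem of Hall and Li [HL93] that $\mathbf E[Z\mid\langle Z,u\rangle]$ is nearly linear for most directions $u$. It is also related to the central limit theorem for convex sets [K07], and to its refinement by second-order concentration of characteristic functions [BCG20]. Those results concern a random direction. The iterates of 2-means are steered by the cluster itself, so we need a sharp bound that holds throughout a neighborhood of a random plane.

Several tools are borrowed. Conditioning on a noisy observation is one step of Eldan's stochastic localization [E13]. The rotation argument in the Appendix is due to Maurey and Pisier [P86]. Bounding cumulants by the Poincaré inequality is a device from work on the conjecture of [KLS95] (see [E13] for third moments), and we claim no novelty for it.

## 2 The Setting

Let $Z\in\mathbb R^d$ have a log-concave density and be *isotropic*, meaning that it has mean zero and identity covariance. Its Poincaré constant $K$ is the least number such that $\operatorname{Var}f(Z)\le K\,\mathbf E\|\nabla f(Z)\|^2$ for all smooth $f$. A sample from the mixture is
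$$X=Z+\varepsilon\mu b,$$
where $\varepsilon$ is an independent uniform sign and $\|b\|=1$. We assume $0<\mu\le3/5$, which covers the small-separation regime of [CDV09]. Their algorithm is as follows.

**2-means-iterate.** Start from a unit vector $u_0$. In round $t=0,1,\dots$:

1. Draw $n$ fresh samples.
2. Let $u_{t+1}$ be the unit vector along the average of the samples $x$ with $\langle x,u_t\rangle>0$.

We write $n=\infty$ when the average is exact. If $Z$ is also symmetric, this is Lloyd's algorithm started from antipodal centers.

**Notation.** Put $Z_u=\langle Z,u\rangle$ and $m_t=\langle b,u_t\rangle$, and define $\theta_t\in[0,\pi/2]$ by $\cos\theta_t=|m_t|$. Let
$$T(u)=\mathbf E[X\operatorname{sgn}\langle X,u\rangle]=2\,\mathbf E[X\,1_{\langle X,u\rangle>0}].$$
Then $u_{t+1}$ is the direction of $T(u_t)+\zeta_t$, where $\zeta_t$ is the error in the empirical version of the last expectation.

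The standard normal density and distribution function are $\varphi$ and $\Phi$. We write $\ell=\ln d$. The letters $c,C$ denote positive absolute constants, and $L$ denotes a quantity of the form $\ell^C$. All three may change from line to line. The dimension is always sufficiently large, and "with high probability" means $1-o(1)$, uniformly in $Z$.

We use the following published facts.

* **(F1)** For unit $u$, the density of $Z_u$ is log-concave, at most $1$, and at least $c$ on $[-c,c]$. Also $\mathbf Ee^{c|Z_u|}\le2$ [LV07].
* **(F2)** $1\le K\le C\ell$ [K23], and $\Pr[\|Z\|>2\sqrt d]\le Ce^{-c\sqrt{d/K}}$ [GM83].
* **(F3)** The density of $Z$ is at most $C^d$ [KL25].
* **(F4)** A density equal to $e^{-\|z\|^2/2}$ times a log-concave function has Poincaré constant at most $1$. The absolute moments of order $j\ge1$ of its centered one-dimensional marginals are at most those of a standard normal [BL76].
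* **(F5)** For $p\times q$ matrices $M_i$ and independent standard normals $g_i$, we have $\mathbf E\|\sum g_iM_i\|_{op}\le\sqrt{2v\ln(p+q)}$, where $v=\max(\|\sum M_iM_i^\top\|_{op},\|\sum M_i^\top M_i\|_{op})$ [T15].

## 3 Exact Estimation

In this section $n=\infty$. We first split one round into a term like the Gaussian update and a remainder.

**Lemma 1.** *For a unit vector $u$, put $\tau=\mu|\langle b,u\rangle|$. Then*
$$T(u)=A\,\big(u+\gamma\langle b,u\rangle b\big)+R(u),\qquad R(u)=\mathbf E\big[(Z-Z_uu)\operatorname{sgn}(Z_u)1_{|Z_u|>\tau}\big].$$
*The scalars $A,\gamma$ depend on $u$ and satisfy $c\le A\le1$ and $\gamma\ge c_0\mu^2$, for an absolute constant $c_0\in(0,1)$.*

*Proof.* Averaging over $\varepsilon$ gives
$$T(u)=\mathbf E[Z\operatorname{sgn}(Z_u)1_{|Z_u|>\tau}]+\mu\operatorname{sgn}\langle b,u\rangle\Pr[|Z_u|\le\tau]\,b.\tag{1}$$
Take $A=\mathbf E[|Z_u|1_{|Z_u|>\tau}]\le1$. Cauchy–Schwarz gives $A\,\mathbf E|Z_u|^3\ge(1-\tau^2)^2$, so $A\ge c$. Finally, $\Pr[|Z_u|\le\tau]\ge c\tau$ by (F1). ∎

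The remainder is orthogonal to $u$, and it vanishes for rotation-invariant $Z$. Our main lemma bounds it in general. Here and in Section 4, $b$ and $u_0$ are independent uniform unit vectors, $\Pi$ is their span, and $r_t$ is the distance from $u_t$ to $\Pi$.

**Lemma 2.** *Let $1/\ell\le\delta<1$. With probability at least $1-\delta$, every unit vector $u$ at distance $r\le\ell^{-6}$ from $\Pi$ satisfies*
$$\|R(u)\|\le\frac{CK}{\delta\sqrt d}\Big(\frac1{\sqrt d}+r\Big)+Lr^3.$$

We prove this in the Appendix. It gives the convergence time.

**Theorem 3.** *Fix $\delta\in(0,1)$, and suppose $\mu\ge C\delta^{-1}\sqrt K\,d^{-1/4}$. With probability at least $1-\delta$, we have $\sin\theta_t\le d^{-1/2}$ for all $t\ge C\mu^{-2}\ln d$.*

*Proof.* Replace $b$ by $-b$ if necessary, so that $m_0>0$. Put $\bar m=\delta/(4\sqrt d)$. With probability at least $1-\delta$, we have $m_0\ge\bar m$ and the conclusion of Lemma 2 with $\delta/2$.

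Let $y_t=\bar m+r_t$ and $p_t=R(u_t)/A$, and fix a small absolute constant $\eta$. If the constant in the hypothesis is large enough, then
$$\|p_t\|\le\eta\mu^2y_t\qquad\text{whenever }r_t\le d^{-1/3},\tag{2}$$
because $Ld^{-2/3}=o(\mu^2)$. The next iterate is the direction of $u_t+\gamma m_tb+p_t$. Its inner product with $u_t$ shows that this vector has length at least $1+\gamma m_t^2$.

*First phase: $\theta_t>\pi/4$.* Suppose $m_t>0$ and $y_t\le\min(\cot\theta_t,d^{-1/3})$, as holds at $t=0$. Then $\|p_t\|\le2\eta\mu^2\cos\theta_t\le2\eta\mu^2\sin\theta_t$. Hence $m_{t+1}>0$, and
$$\cot\theta_{t+1}\ge\frac{1+\gamma-2\eta\mu^2}{1+2\eta\mu^2}\cot\theta_t\ge\Big(1+\frac{c_0\mu^2}2\Big)\cot\theta_t,\qquad y_{t+1}\le(1+\eta\mu^2)y_t.$$
At this rate the phase ends within $C_1\ell/\mu^2$ rounds, where $C_1$ does not depend on $\eta$. During these rounds $y_t\le d^{-1/2+C_1\eta}$, and $y_t$ grows more slowly than $\cot\theta_t$. For small $\eta$, the supposition therefore persists.

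*Second phase: $\theta_t\le\pi/4$.* Note that $r_t\le\sin\theta_t$. By (2), each of the sequences $z_t=r_t$ and $z_t=\sin\theta_t$ satisfies
$$z_{t+1}\le\frac{z_t+\eta\mu^2(\bar m+z_t)}{1+c_0\mu^2/2}\le(1-c\mu^2)\max(z_t,\bar m).$$
So $r_t\le d^{-1/3}$ and $\theta_t\le\pi/4$ hold forever. After another $C\ell/\mu^2$ rounds, $\sin\theta_t\le\bar m$. ∎

## 4 Finite Samples

With about $d/\mu^4$ samples per round, sampling errors can carry the iterate a distance of nearly $\mu$ from $\Pi$ while $m_t$ is still about $d^{-1/2}$. At that distance the bound of Lemma 2 exceeds the signal. The next lemma, also proved in the Appendix, shows that little of the remainder points along $b$.

**Lemma 4.** *With high probability, every unit vector $u$ with $\rho=\min_\pm\|u\pm u_0\|\le\ell^{-6}$ satisfies*
$$|\langle b,R(u)\rangle|\le L\,(d^{-1}+\rho^2)\,(d^{-1/2}+|\langle b,u\rangle|).$$

We also need to bound the sampling error. Put $\nu=\ell/\sqrt n$, and assume $\nu\le1$. For a unit vector $a$ chosen before round $t$, (F1) and Bernstein's inequality give $\Pr[|\langle a,\zeta_t\rangle|>\nu]\le2e^{-c\ell^2}$. We use this for the coordinate vectors and at most three other directions per round. With high probability, for these directions and all $t\le d^{10}$,
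$$|\langle a,\zeta_t\rangle|\le\nu,\qquad\|\zeta_t\|\le\nu\sqrt d.\tag{3}$$

**Theorem 5.** *Suppose $\mu\ge d^{-1/4}\ln^2d$ and $n\ge d(\ln d)^C/\mu^4$. With high probability, $\sin\theta_t\le1/\ln d$ for all $t$ with $C\mu^{-2}\ln d\le t\le d^{10}$.*

*Proof.* We may assume (3), Lemma 4, Lemma 2 with $\delta=1/\ell$, and $1/(\ell\sqrt d)\le m_0\le\ell/\sqrt d$. Choose a constant $q\ge7$ such that $L\le\ell^{2q-2}$ in both lemmas. Put $r_*=\mu\ell^{-q}$ and $\beta=\mu^2\ell^{-2}$, and take $n\ge d\ell^{2q+6}/\mu^4$. As long as $r_t\le r_*$,
$$\|R(u_t)\|\le C\beta r_*,\qquad\nu\le\beta/\sqrt d\le\beta r_*,\qquad\|\zeta_t\|\le\beta,\qquad\|\zeta_t\|^2\le\beta r_*^2.$$
Apply (3) along $u_t$ and along the component of $u_t$ orthogonal to $\Pi$. Expanding the square gives
$$r_{t+1}^2\le\frac{r_t^2+C\beta r_*^2}{(1+\gamma m_t^2)^2}.$$
Thus $r_t\le r_*$ for the first $O(\ell/\mu^2)$ rounds. The same bound is preserved in any later round with $\theta_t\le\pi/4$.

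Suppose $\theta_t>\pi/4$ and $m_t\ge m_0$. We claim that
$$|\langle b,R(u_t)+\zeta_t\rangle|\le C\mu^2m_t/\ell.$$
For $\zeta_t$ this follows from (3). For $R(u_t)$ it follows from the norm bound above if $m_t\ge r_*$. If $m_t<r_*$, then $u_t$ is within $Cr_*$ of $\pm u_0$, and Lemma 4 gives the bound $C\beta(d^{-1/2}+m_t)\le C\beta\ell m_t$.

The errors orthogonal to $b$ have norm at most $C\beta$. Hence $\cot\theta_{t+1}\ge(1+c_0\mu^2/2)\cot\theta_t$, and $\theta_t\le\pi/4$ within $C\ell/\mu^2$ rounds. From then on,
$$\sin\theta_{t+1}\le\frac{\sin\theta_t+C\beta}{1+c_0\mu^2/3}.$$
Since $\beta/\mu^2=\ell^{-2}$, the theorem follows. ∎

## 5 Lower Bounds

We now show that the separation in Theorem 3 is necessary. Put $k=d-1$. Let $(U,V)\in\mathbb R\times\mathbb R^k$ be a standard Gaussian vector conditioned on the ellipsoid
$$\sqrt{2k}\,U^2+\|V\|^2\le k.$$
Define
$$Z=(U/a_1,\;V/a_2),\qquad a_1^2=\mathbf EU^2,\quad a_2^2=\mathbf E\|V\|^2/k.\tag{4}$$
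This vector is symmetric, isotropic and log-concave.

**Theorem 6.** *The cluster (4) has $K\le C$, and there is an absolute constant $c_*>0$ with the following property. Let $\mu\le c_*d^{-1/4}$. Let $b$ be any unit vector with $|b_1|\le\ell/\sqrt d$, a condition that a uniform $b$ meets with high probability. Let $u_0$ be uniform, or the direction of a sample from the mixture. If $n=\infty$, then with high probability*
$$\cos\theta_t\le d^{-2/5}\qquad\text{for every }t\ge0.$$
*For finite $n\ge d^2\ell^6$, the same holds for every $t\le d^{10}$.*

These are the two initializations proposed in [CDV09]. At this separation, a batch of the size prescribed in Theorem 5 already exceeds $d^2\ell^6$.

The cluster is invariant under orthogonal maps fixing $e_1$, so its effect is described by the function
$$h(\psi)=\mathbf E|Z_1\sin\psi+Z_2\cos\psi|.$$
By (F1), $c\le h\le1$. The proof rests on the following lemma, established in the Appendix.

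**Lemma 7.** *The cluster (4) has $K\le C$, and:*

1. *$h'(\psi)\ge c\,d^{-1/2}\sin\psi$ on $[0,\pi/4]$, and $h'(\psi)\ge c\cos\psi$ on $[\pi/4,\pi/2]$;*
2. *$\|\mathbf E[Z\operatorname{sgn}(Z_u)1_{|Z_u|\le\tau}]\|\le C\tau^2$ for all unit $u$ and $0\le\tau\le1$.*

*Proof (of Theorem 6).* By (F1) and concentration of the norm, either initialization gives $|\langle e_1,u_0\rangle|\ge1/(\ell\sqrt d)$ and $|m_0|\le\ell/\sqrt d$ with high probability. Reversing $e_1$ if necessary, write $u_t=e_1\sin\psi_t+f\cos\psi_t$, where $f\perp e_1$ is a unit vector and $\psi_t\in[0,\pi/2]$. By (1) and Lemma 7(2),
$$T(u_t)=(h\sin\psi_t+h'\cos\psi_t)\,e_1+(h\cos\psi_t-h'\sin\psi_t)\,f+\Delta,$$
$$\|\Delta\|\le C\mu^2|m_t|,\qquad|\Delta_1|\le C\mu^2|m_t|\,(|b_1|+|m_t|).$$
The coefficient of $f$ equals $\mathbf E[Z_2\operatorname{sgn}(Z_1\sin\psi_t+Z_2\cos\psi_t)]$, which is nonnegative by symmetry in $Z_2$.

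Assume (3) with $\nu\le1/(d\ell^2)$. For $n=\infty$ it holds for all $t$. By Jensen's inequality $\langle T(u_t),u_t\rangle\ge h$, so $\|T(u_t)+\zeta_t\|\ge h-\nu$.

Let $b'=b-b_1e_1$ and $y_t=|\langle b',u_t\rangle|+\ell/\sqrt d$. Then $|m_t|\le y_t$ and $y_0\le3\ell/\sqrt d$. The coefficient of $f$ is at most $h\cos\psi_t$, so
$$y_{t+1}\le\big(1+C\mu^2+C\ell^{-2}d^{-1/2}\big)\,y_t.\tag{5}$$

*First phase: $\psi_t<\pi/4$.* Suppose $y_t\le d^{-2/5}$ and $\psi_t\ge\psi_0$. Then $|\Delta_1|+\nu=o(d^{-1/2}\sin\psi_t)$ and $\|\Delta\|+\|\zeta_t\|=o(d^{-1/2})$. Lemma 7(1) gives
$$\tan\psi_{t+1}\ge(1+c\,d^{-1/2})\tan\psi_t.$$
At this rate the phase ends within $C\ell\sqrt d$ rounds. Over these rounds, (5) gives $y_t\le6\ell\,d^{-1/2+Cc_*^2}$. For small $c_*$ this is below $d^{-2/5}$, which closes the induction.

*Second phase: $\psi_t\ge\pi/4$.* The coefficient of $f$ is now at most $(1-c)h\cos\psi_t$. After decreasing $c$, we get
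$$\cos\psi_{t+1}\le(1-c)\cos\psi_t+d^{-1/2},\qquad y_{t+1}\le(1-c)y_t+\ell/\sqrt d.$$
Both $\psi_t\ge\pi/4$ and $y_t\le d^{-2/5}$ therefore persist. ∎

The last display also shows where the algorithm goes: it settles within $O(d^{-1/2})$ of the axis of the ellipsoid.

## 6 More General Directions

Theorems 3 and 5 hold for most directions $b$. For a worst-case direction, no separation tending to zero is enough, even if the cluster has independent coordinates.

**Theorem 8.** *Let $Z$ have independent coordinates, the first Laplace with variance one and the others standard normal. Let $b=e_1$, $n=\infty$ and $\mu\le c$. If $\cot\theta_0\le2\mu$, then $\cos\theta_t\le2\mu$ for all $t$.*

*Proof.* Integrating out the normal coordinates gives $\cot\theta_{t+1}=F(\cot\theta_t)$, where
$$F(\lambda)=\frac{\mathbf E[X_1(2\Phi(\lambda X_1)-1)]}{2\,\mathbf E\varphi(\lambda X_1)}.$$
For $\lambda\ge0$ the numerator increases and the denominator decreases, so $F$ is increasing. The variable $X_1$ has variance $1+\mu^2$ and fourth cumulant $3-2\mu^4$. Taylor expansion gives
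$$F(\lambda)=(1+\mu^2)\lambda-\tfrac16(3-2\mu^4)\lambda^3+O(\lambda^5).$$
Hence $F(2\mu)=2\mu(1-\mu^2+O(\mu^4))<2\mu$, and $F$ maps $[0,2\mu]$ into itself. ∎

## Appendix

### A.1 Proof of Lemma 2

**Notation.** For a tensor, $\|\cdot\|$ is the Euclidean norm of its entries, and $\|\cdot\|_{op}$ is the largest absolute value of its multilinear form on unit vectors. We write $B(a)$ for the contraction of a symmetric tensor $B$ with a vector or matrix $a$. The symmetrization operator $\operatorname{Sym}$ does not increase either norm. Define
$$\Lambda(y)=\ln\mathbf Ee^{\langle y,Z\rangle},\qquad\kappa_j=\nabla^j\Lambda(0),$$
$$\Psi(\xi)=\mathbf Ee^{i\langle\xi,Z\rangle},\qquad H(\xi)=e^{\|\xi\|^2/2}\Psi(\xi),\qquad G=\operatorname{Re}H.$$
The function $G$ is even. For a Gaussian cluster it is constant.

Realize $b$ and $u_0$ as the directions of independent standard Gaussian vectors $g_1$ and $g_2$. Put
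$$x_\alpha=(g_1\cos\alpha+g_2\sin\alpha)/\sqrt d.$$
With probability at least $1-d^{-10}$,
$$\big|\,\|x_\alpha\|-1\big|\le d^{-1/3}\quad\text{for all }\alpha.\tag{6}$$

We will write $R(u)$ as an integral of $\nabla\operatorname{Re}\Psi$ along the ray through $u$. The next two lemmas supply what is needed at low and at high frequencies.

Define the Appell tensors $P_j(z)=\nabla_y^j\,e^{\langle y,z\rangle-\Lambda(y)}|_{y=0}$. In particular, $P_1(z)=z$ and $P_2(z)=zz^\top-I$.

**Lemma 9.** *Put $B_j=(j-1)!\,K^{(j-2)/2}$, and let $g$ be a standard Gaussian vector.*

1. *For $j\ge1$ and complex $f$, $\ \|\mathbf E[f(Z)P_j(Z)]\|\le j!\,K^{(j-1)/2}\sqrt{\operatorname{Var}f(Z)}$.*
2. *For $j\ge3$, we have $\|\kappa_j\|_{op}\le B_j$, $\ \|\kappa_j\|\le\sqrt d\,B_j$, and $\mathbf E\|\kappa_j(g)\|_{op}\le\sqrt{2j\ell}\,B_j$.*
3. *The function $D_\xi(y)=H(\xi+y)/H(y)$ satisfies $\|\nabla^jD_\xi(0)\|\le j!\,(\|\xi\|+\sqrt K)^je^{\|\xi\|^2/2}$.*

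*Proof.* The definition gives $\mathbf EP_j(Z)=0$ for $j\ge1$. For symmetric $B$, it also gives $\partial_{z_i}\langle B,P_j\rangle=j\langle B(e_i),P_{j-1}\rangle$. Starting from isotropy and applying the Poincaré inequality inductively, we obtain
$$\mathbf E\langle B,P_j(Z)\rangle^2\le(j!)^2K^{j-1}\|B\|^2.$$
Part 1 follows by duality.

Differentiating $\nabla\Lambda(y)=\mathbf E[Ze^{\langle y,Z\rangle-\Lambda(y)}]$ gives $\kappa_{j+1}(a)=\mathbf E[Z_aP_j(Z)]$. Thus $\|\kappa_j(a)\|\le B_j\|a\|$ for $j\ge2$, which yields the first two bounds of part 2.

Next, for a symmetric matrix $M$, differentiate the following identity $j\ge1$ times at zero:
$$\langle M,\nabla^2\Lambda(y)-I\rangle=\mathbf E\big[\langle M,P_2(Z)\rangle e^{\langle y,Z\rangle-\Lambda(y)}\big]-\nabla\Lambda(y)^\top M\,\nabla\Lambda(y).$$
The first term contributes norm at most $2\,j!\,K^{j/2}\|M\|$. Since $\kappa_1=0$, the second contributes at most
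$$\sum_{p=1}^{j-1}\binom jpB_{p+1}B_{j-p+1}\|M\|\le(j-1)\,j!\,K^{j/2}\|M\|.$$
So $\|\kappa_{j+2}(M)\|\le B_{j+2}\|M\|$. Now view $\kappa_j(g)=\sum_ig_i\kappa_j(e_i)$ as a $d\times d^{j-2}$ matrix. The two contraction bounds say that $v\le B_j^2$ in (F5). This proves part 2.

Finally,
$$D_\xi(y)=e^{\|\xi\|^2/2+\langle\xi,y\rangle}\,\mathbf E\big[e^{i\langle\xi,Z\rangle}e^{i\langle y,Z\rangle-\Lambda(iy)}\big].$$
By part 1, the $j$th derivative of the expectation at zero has norm at most $j!\,K^{j/2}$. The product rule gives part 3. ∎

**Lemma 10.** *With probability at least $1-d^{-5}$, for all $\alpha$ and all $\|w\|\le2\ell^{-6}$,*
$$\int_{\ell^2}^\infty\|\nabla\operatorname{Re}\Psi(s(x_\alpha+w))\|\,\frac{ds}s\le d^{-4}.$$

*Proof.* Fix $s\ge\ell^2$ and $\alpha$, and put $\xi=sx_\alpha$. We first show that
$$\mathbf E\sup_{\|y\|\le s\ell^{-3}}|\Psi(\xi+y)|\le d^{-20}.\tag{7}$$

Let $Y$ be $Z$ plus an independent standard Gaussian vector. By (F2), $\|Y\|\le4\sqrt d$ except with probability $d^{-30}$. That ball has volume at most $C^d$. So, except with probability $2d^{-30}$, the density of $Y$ evaluated at $Y$ is at least $c^d$.

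For such a value of $Y$, let $W$ have the conditional law of $Z-\mathbf E[Z\mid Y]$. By (F3) its density is at most $C^d$, and (F4) applies to it. Since $|\Psi|$ is at most the average modulus of the conditional characteristic functions, it suffices to prove (7) for $W$, with the bound $d^{-21}$.

Put $q=\sup_z\mathbf E\exp(-s^2\|W-z\|^2/2d)$. The density bound gives $q\le(C\sqrt d/s)^d$. It also gives $q\le e^{-cs^2}+e^{-d}$, because a ball of radius $c\sqrt d$ has probability at most $e^{-d}$.

Let $s_*=\min(s,\sqrt d)$, $\varrho=s_*\ell^{-2}$ and $J=\lceil s_*^2\ell^{-2}\rceil$. Cover the ball $\|y\|\le s\ell^{-3}$ by $N$ balls of radius $\varrho$. We can take $N=1$ if $s\le\ell\sqrt d$, and $N\le(3s/(\ell\sqrt d))^d$ otherwise. In both cases,
$$Nq\le2e^{-cs_*^2}.$$

On a covering ball with center $y_0$, expand $e^{i\langle y-y_0,W\rangle}$ to degree $J-1$. By (F4), the expected remainder is at most $(C\varrho/\sqrt J)^J\le e^{-\ell^2}$. The polynomial part has modulus at most $\sum_{j<J}\varrho^j\|S_j\|$, where
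$$S_j=\mathbf E_W\big[e^{i\langle\xi+y_0,W\rangle}W^{\otimes j}\big].$$
Let $W'$ be an independent copy of $W$. Using $2|\langle W,W'\rangle|^j\le\|W\|^{2j}+\|W'\|^{2j}$, we get
$$\mathbf E_\xi\|S_j\|^2\le\mathbf E\big[e^{-s^2\|W-W'\|^2/2d}\,|\langle W,W'\rangle|^j\big]\le q\,\mathbf E\|W\|^{2j}\le q\,d^{3j}.$$
Summing over the cover, the supremum of the polynomial parts has second moment at most $Nq\,d^{5J}\le2\exp(-cs_*^2+10s_*^2/\ell)$. This proves (7).

Apply (7) and Markov's inequality on a grid of mesh $\ell^{-4}$ in $(\alpha,\ln s)$, and assume (6). With the stated probability, $|\Psi(s(x_\alpha+w))|\le d^{-10}$ for all $\alpha$, all $\ell^2\le s\le d^{10}$ and all $\|w\|\le\ell^{-4}$. For larger $s$ we use $|\Psi(\xi)|\le2/\|\xi\|$, which holds because each marginal density has total variation at most $2$.

Finally, $\|\nabla^2\Psi\|_{op}\le1$. So if $|\Psi|\le a$ on a ball of radius $\sqrt a$, Taylor's theorem gives $\|\nabla\operatorname{Re}\Psi\|\le3\sqrt a$ at its center. The integral is therefore at most $C\ell d^{-5}$. ∎

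*Proof (of Lemma 2).* Fix $0<s\le\ell^2$. Put $\sigma=s/\sqrt d$ and $\xi=sx_0\sim N(0,\sigma^2I)$. Write $\mathbf E_s$ for $e^{-s^2/2}\mathbf E$, and let $\omega=e^{-s^2/4}+Ld^{-1/2}$ with $L$ sufficiently large. We will use $\mathbf Ee^{\|\xi\|^2}\le2e^{s^2}$.

*Step 1: rotation.* Let $F$ be a smooth map into a finite-dimensional normed space, and let $g$ be an independent standard Gaussian vector. Then
$$\mathbf E\sup_\alpha\|F(sx_\alpha)\|\le\|\mathbf EF(\xi)\|+8\sigma\,\mathbf E\|\partial_gF(\xi)\|.\tag{8}$$
Indeed, $x_\alpha$ and its derivative in $\alpha$ are independent and identically distributed. So the curve $F(sx_\alpha)$ has expected speed $\sigma\mathbf E\|\partial_gF(\xi)\|$. Integrating the speed over $[0,2\pi]$ bounds the largest deviation from $F(\xi)$. Integrating it over $[0,\pi/2]$ bounds $\mathbf E\|F(\xi)-\mathbf EF(\xi)\|$, since $x_0$ and $x_{\pi/2}$ are independent. For a Euclidean norm, $\mathbf E_g\|\partial_gF\|\le\|\nabla F\|$.

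*Step 2: Gaussian averages.* Let $Z'$ be an independent copy of $Z$. By the Poincaré and Chebyshev inequalities, the events $\|Z\|^2<d/2$ and $\|Z-Z'\|^2<d$ have probability at most $CK/d$. Since $\mathbf E|\Psi(\xi)|^2=\mathbf Ee^{-\sigma^2\|Z-Z'\|^2/2}$, Cauchy–Schwarz gives
$$\mathbf E_s|H(\xi)|\le C\omega.\tag{9}$$

Put $\chi=\exp\big(-\frac{\sigma^2\|Z\|^2}{2(1-\sigma^2)}\big)$. A Gaussian integral gives
$$\mathbf EH(\xi+y)=(1-\sigma^2)^{-d/2}\,\mathbf E\Big[\chi\exp\frac{\|y\|^2+2i\langle y,Z\rangle}{2(1-\sigma^2)}\Big].$$
Differentiating at $y=0$, we find
$$\|\mathbf E_s\nabla H(\xi)\|\le C\|\mathbf E[\chi P_1]\|,\qquad\|\mathbf E_s\nabla^2H(\xi)\|\le C\|\mathbf E[\chi(P_2+\sigma^2I)]\|.$$
We have $\mathbf E\chi\le\omega$, and $\operatorname{Var}\chi\le CK\sigma^4\mathbf E[\|Z\|^2\chi^2]\le CKs^4\omega^2/d$. Lemma 9(1) now gives
$$\|\mathbf E_s\nabla H(\xi)\|\le Ld^{-1/2},\qquad\|\mathbf E_s\nabla^2H(\xi)\|\le CKs^2\omega\,d^{-1/2}.\tag{10}$$

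*Step 3: the fourth derivative.* The derivatives of $H$ at zero, of orders $0$ to $4$, are $1,0,0,-i\kappa_3,\kappa_4$. Differentiating $H(\xi+y)=H(y)D_\xi(y)$ gives $\nabla^2H(\xi)=\nabla^2D_\xi(0)$ and
$$\nabla^4H(\xi)=H(\xi)\kappa_4-4i\operatorname{Sym}(\kappa_3\otimes\nabla H(\xi))+\nabla^4D_\xi(0).$$
Lemma 9(3) gives $\mathbf E_s\|\nabla^2H(\xi)\|\le L$ and $\mathbf E_s\|\nabla^4D_\xi(0)\|\le L$. By (8) and (10), it follows that $\mathbf E_s\|\nabla H(\xi)\|\le Ld^{-1/2}$. Since $\|\kappa_3\|\le2\sqrt{Kd}$,
$$\mathbf E_s\|\nabla^4G(\xi)-G(\xi)\kappa_4\|\le L.\tag{11}$$
Together with (9) and $\|\kappa_4\|\le6K\sqrt d$, this gives $\mathbf E_s\|\nabla^4G(\xi)\|\le CK\omega\sqrt d$.

*Step 4: lower derivatives.* The odd derivatives of $G$ have mean zero. Apply (8) to $\nabla^3G$, $\nabla^2G$ and $\nabla G$ in turn, using (10) for the second. This gives $\mathbf E_s\|\nabla^3G(\xi)\|\le CKs\omega$, and then
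$$\mathbf E_s\sup_\alpha\|\nabla^2G(sx_\alpha)\|\le\frac{CKs^2\omega}{\sqrt d},\qquad\mathbf E_s\sup_\alpha\|\nabla G(sx_\alpha)\|\le\frac{CKs^3\omega}d.$$
Applying (8) in the operator norm, with (9), (11) and Lemma 9(2), also gives
$$\mathbf E_s\sup_\alpha\|\nabla^3G(sx_\alpha)\|_{op}\le Ls/\sqrt d.$$
For $j=1,2,3$, define
$$M_j=\int_0^{\ell^2}e^{-s^2/2}s^{j-2}\sup_\alpha\|\nabla^jG(sx_\alpha)\|\,ds,$$
using the operator norm when $j=3$. By Markov's inequality, with probability at least $1-\delta/2$,
$$M_1\le\frac{CK}{\delta d},\qquad M_2\le\frac{CK}{\delta\sqrt d},\qquad M_3\le\frac L{\sqrt d}.\tag{12}$$

*Step 5: the remainder.* Assume (6), (12) and the conclusion of Lemma 10. Let $v=x_\alpha+w$ with $\|w\|\le2\ell^{-6}$. For $s\le\ell^2$, every point $y$ on the segment from $sx_\alpha$ to $sv$ has $\|y\|^2=s^2+o(1)$. By (F1), $\|\nabla^4G(y)\|_{op}\le C(1+s)^4e^{s^2/2}$ there. Taylor's theorem gives
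$$I(v):=\int_0^{\ell^2}e^{-s^2/2}\|\nabla G(sv)\|\,\frac{ds}s\le M_1+M_2\|w\|+M_3\|w\|^2+L\|w\|^3.\tag{13}$$

Let $u=v/\|v\|$ and $P=I-uu^\top$. For almost every real $z$,
$$\operatorname{sgn}(z)1_{|z|>\tau}=\frac2\pi\int_0^\infty\sin(sz)\cos(s\tau)\,\frac{ds}s,$$
and the partial integrals are uniformly bounded. Therefore
$$R(u)=-\frac2\pi\int_0^\infty P\,\nabla\operatorname{Re}\Psi(sv)\,\cos(s\|v\|\tau)\,\frac{ds}s.\tag{14}$$
Since $Pv=0$, we have $P\,\nabla\operatorname{Re}\Psi(sv)=e^{-s^2\|v\|^2/2}P\,\nabla G(sv)$. Hence $\|R(u)\|\le CI(v)+d^{-4}$.

Every unit vector at distance $r\le\ell^{-6}$ from $\Pi$ arises in this way with $\|w\|\le2r$. The lemma follows from (12), (13) and the inequality $Lr^2/\sqrt d\le r/d+L^2r^3$. ∎

### A.2 Proof of Lemma 4

Assume (6), the conclusion of Lemma 10, and (12) with $\delta=1/\ell$. Since $R(-u)=-R(u)$, we may suppose $\rho=\|u-u_0\|$. Put $x=x_{\pi/2}$ and $v=\|x\|u=x+w$, so that $\|w\|\le2\rho$. Write $g=g_1$. By (13), $I(v)\le L(d^{-1}+\rho^2)$. By (14),
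$$|\langle b,R(u)\rangle|\le\frac C{\sqrt d}\int_0^{\ell^2}e^{-s^2/2}|\partial_gG(sv)|\,\frac{ds}s+C|\langle b,u\rangle|\,I(v)+d^{-4}.$$
It remains to bound the integral by $L(d^{-1}+\rho^2)$, uniformly in $w$.

Condition on $x$ alone, which is independent of $g$. With high probability, $x$ satisfies the bounds in (6) and (12) for the single value $\alpha=\pi/2$. Put $\xi=sx$. For a real unit vector $e$, the function $F(z)=\partial_gH(\xi+ze)$ extends analytically to the complex disk $|z|\le\ell^{-3}$. There,
$$F(z)=H(ze)\Big[\partial_gD_\xi(ze)+D_\xi(ze)\sum_{j\ge3}\frac{i^jz^{j-1}\kappa_j(g,e,\dots,e)}{(j-1)!}\Big].$$
We have $\|\xi\|+\sqrt K\le3\ell^2$. So by Lemma 9, the Taylor series of $\ln H$ and $D_\xi$ converge geometrically on this disk. In particular, $|H(ze)|\le C$ and $|D_\xi(ze)|\le Ce^{s^2/2}$.

Bound the two series that involve $g$ term by term, using $\mathbf E_g\|\nabla^jD_\xi(0)(g)\|\le\|\nabla^jD_\xi(0)\|$ and Lemma 9(2). For $F_*(s)=\sup_{e,z}|F(z)|$, this gives $\mathbf E_gF_*(s)\le Le^{s^2/2}$.

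Now take $e=w/\|w\|$ and $z=s\|w\|\le\ell^{-3}/2$. Cauchy's estimates give, on taking real parts,
$$|\partial_gG(sv)|\le|\partial_gG(\xi)|+s\|w\|\,\|\nabla^2G(\xi)g\|+2\ell^6s^2\|w\|^2F_*(s).$$
Integrate against $e^{-s^2/2}ds/s$. The coefficients of $1$, $\|w\|$ and $\|w\|^2$ do not depend on $w$. Their expectations over $g$ are at most $L/d$, $L/\sqrt d$ and $L$, respectively. Markov's inequality, at the cost of another factor $\ell$, finishes the proof. ∎

### A.3 Proof of Lemma 7

Put $S=(\|V\|^2-k)/\sqrt{2k}$, so that the conditioning event is $S\le-U^2$. By the central limit theorem, its probability has a positive limit. The conditioned pair $(U,S)$ converges, with all moments, to a standard planar Gaussian conditioned on the same inequality. Hence $a_1\to a>0$ and $a_2\to1$. By (F4), $K\le\max(a_1^{-2},a_2^{-2})\le C$.

In the limit, $\mathbf E[S\mid U]$ is a strictly decreasing function of $U^2$. So for large $k$,
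$$\operatorname{Cov}(Z_1^2,S)\le-c.\tag{15}$$

*The planar density.* The density $p_k(y,x)$ of $(Z_1,Z_2)$ is proportional to
$$\varphi(a_1y)\,\varphi(a_2x)\,\Pr\big[\chi^2_{k-1}\le k-a_2^2x^2-\sqrt{2k}\,a_1^2y^2\big].$$
The density of $\chi^2_{k-1}$ is $O(k^{-1/2})$, so
$$p_k+\|\nabla p_k\|\le Ce^{-c(x^2+y^2)}.\tag{16}$$
Also, $p_k$ converges locally uniformly to $p(y)\varphi(x)$, where $p(y)\propto\varphi(ay)\Phi(-a^2y^2)$.

For part 2, symmetry lets us take $u$ in the plane of $e_1$ and $e_2$. The expectation then lies in that plane. Its component along $u$ is at most $2\tau^2$. Its component along the perpendicular unit vector $u^\perp$ is
$$\int_0^\tau\!\!\int_{\mathbb R}r\,\big[p_k(su+ru^\perp)-p_k(-su+ru^\perp)\big]\,dr\,ds,$$
which is $O(\tau^2)$ by (16).

*The limiting coordinate.* Let $Y$ have density $p$. We can write $p(y)=e^{-w(y^2)}$, where $w$ is strictly convex because $\Phi$ is strictly log-concave. The Stein kernel
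$$\mathsf k(y)=\frac1{p(y)}\int_y^\infty xp(x)\,dx=\frac12\int_0^\infty e^{w(y^2)-w(y^2+s)}\,ds$$
is therefore strictly decreasing in $|y|$. Integration by parts gives $\mathbf E[Yf(Y)]=\mathbf E[\mathsf k(Y)f'(Y)]$. It follows that
$$\mathbf E\,\mathsf k(Y)=1,\qquad\mathsf k(0)>1,\qquad\mathbf EY^4=3\,\mathbf E[\mathsf k(Y)Y^2]<3.$$

*Small angles.* With $\lambda=\tan\psi$,
$$\frac{h'(\psi)}{\cos\psi}=\mathbf E\big[(Z_1-\lambda Z_2)\operatorname{sgn}(\lambda Z_1+Z_2)\big].\tag{17}$$
Write $Z_2=Q\,\Xi$, where $Q=\|V\|/(a_2\sqrt k)$. The variable $\Xi$ is independent of $(Z_1,Q)$. Its density is $c_k(1-x^2/k)_+^{(k-3)/2}$, where $c_k\to(2\pi)^{-1/2}$. Uniformly in $x$ and large $k$,
$$\mathbf E\operatorname{sgn}(x+\Xi)=2c_k\Big(x-\frac{k-3}{6k}x^3\Big)+O(|x|^5),$$
$$\mathbf E[\Xi\operatorname{sgn}(x+\Xi)]=2c_k\Big(\frac k{k-1}-\frac{x^2}2\Big)+O(x^4).$$
Fixed negative moments of $Q$ are bounded, since this is so before conditioning. Substituting $x=\lambda Z_1/Q$ in (17) gives
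$$\frac{h'(\psi)}{2c_k\cos\psi}=\lambda\Big(\mathbf E\frac{Z_1^2}Q-\frac k{k-1}\mathbf EQ\Big)+\lambda^3\Big(\frac12\mathbf E\frac{Z_1^2}Q-\frac{k-3}{6k}\mathbf E\frac{Z_1^4}{Q^3}\Big)+O(\lambda^5).$$
Since $Q^2=(1+\sqrt{2/k}\,S)/(1+\sqrt{2/k}\,\mathbf ES)$, we have
$$Q^{\pm1}=1\pm\frac{S-\mathbf ES}{\sqrt{2k}}+O(1/k)$$
in root mean square. The coefficient of $\lambda$ is thus $-\operatorname{Cov}(Z_1^2,S)/\sqrt{2k}+O(1/k)$, which is at least $c/\sqrt d$ by (15). The coefficient of $\lambda^3$ tends to $(3-\mathbf EY^4)/6>0$. Hence there is a fixed $\psi_*\in(0,\pi/4)$ such that $h'(\psi)\ge c\,d^{-1/2}\sin\psi$ on $[0,\psi_*]$.

*Other angles.* Let $h_\infty$ be the analogue of $h$ for the density $p(y)\varphi(x)$. By (17),
$$\frac{h_\infty'(\psi)}{\cos\psi}=\mathbf E[Y(2\Phi(\lambda Y)-1)]-2\lambda\,\mathbf E\varphi(\lambda Y)=2\lambda\operatorname{Cov}\big(\mathsf k(Y),\varphi(\lambda Y)\big).$$
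Both functions in the covariance strictly decrease in $|Y|$, so this expression is positive. As $\lambda\to\infty$ it tends to $2p(0)(\mathsf k(0)-1)>0$. It is therefore bounded below by a positive constant on $[\psi_*,\pi/2)$.

Differentiating the definition of $h$ twice gives
$$h''(\psi)+h(\psi)=2\int_{\mathbb R}r^2\,p_k(r\cos\psi,-r\sin\psi)\,dr.$$
By (16), $h''\to h_\infty''$ uniformly. Both first derivatives vanish at $\pi/2$ by symmetry, so $|h'-h'_\infty|=o(1)\cos\psi$. Thus $h'(\psi)\ge c\cos\psi$ on $[\psi_*,\pi/2]$, which completes part 1. ∎
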